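# Sharp Convergence Rates of an Inexact Smoothing Method for Second-Order Cone Complementarity Problems without Nonsingularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact smoothing method of Chi, Wan and Chen converges quadratically when all generalized Jacobians at the solution are nonsingular. We determine its worst-case rate when this condition is weakened to a Lipschitz error bound at an isolated solution. The other hypotheses (Cartesian mixed $P_0$-property, bounded level sets, locally Lipschitz Jacobian) are kept. With $m$ cones the error after $k$ iterations is $O(k^{-1/(4m-3)})$, and for monotone problems it is $O(1/k)$. Both exponents are attained, by suitable residuals within the tolerance of the method, whenever the forcing constant is positive and the initial smoothing parameter is small. The examples are a cubic problem with $m$ cones and a linear complementarity problem with four variables.

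**Key–Words:** Second-order cone complementarity problem, Inexact smoothing Newton method, Cartesian mixed $P_0$-property, Error bound, Worst-case convergence rate

## 1 Introduction

Let $K\subset R^n$ be a product of $m$ second-order cones, and let $F:R^n\times R^n\times R^l\to R^{n+l}$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for $(x,s,p)$ with

$$x\in K,\quad s\in K,\quad \langle x,s\rangle=0,\quad F(x,s,p)=0. \tag{1}$$

The most common case is $l=0$ and $F=f(x)-s$. It contains the linear complementarity problem (LCP).

Many algorithms for (1) follow the smoothing Newton scheme of Qi, Sun and Zhou [2]. Chi, Wan and Chen [1] combine this scheme with the regularized smoothing function of [3] and, following [4], with inexact directions. They write (1) as an equation $G(z)=0$ and accept a Newton residual of size $\eta\|G\|^2$. They prove global convergence under the Cartesian mixed $P_0$-property [5] and a level set condition. They obtain quadratic convergence if, in addition, $F'$ is locally Lipschitz and every element of $\partial G(z^*)$ is nonsingular.

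Their proof uses nonsingularity to bound the inverse Jacobians and to obtain the error bound

$$\|z-z^*\|\le C\|G(z)\|\quad\text{for all } z \text{ near } z^*. \tag{2}$$

It is natural to ask what (2) gives on its own. Error bounds suffice for superlinear convergence of inexact Levenberg–Marquardt methods for smooth equations [6], and of proximal Newton methods [7]. For the monotone LCP, the smoothing method of Huang, Qi and Sun [8] converges superlinearly when strict complementarity replaces nonsingularity.

However, for the method of [1] the answer is a sublinear rate whose exponent depends on the number of cones. We allow the more general tolerance $\eta\|G\|^q$, where $q=2$ is the rule of [1] and $q=1$ is the classical rule of [9]. For $1\le q\le2$, under (2) and the remaining hypotheses of [1], we prove

$$\|z_k-z^*\|=O\big(k^{-1/(4m+1-2q)}\big).$$

For every $m$ we construct a cubic problem on which this rate is attained. Exact directions solve the same problem quadratically from the same starting point. Monotone problems obey the bound with $m=1$, and for $q=2$ a monotone LCP attains it. The lower bounds require $\eta>0$ and a small initial smoothing parameter, and they use worst-case residuals within the tolerance.

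Iteration bounds are known for other, path-following, smoothing methods on the monotone LCP [10], the $P$-matrix LCP [11] and symmetric cone programs [12]. We know of no earlier matching bounds for a smoothing Newton method on Cartesian $P_0$ problems. Our upper bound uses the barrier representation of the smoothing function (see [12, 13]), self-concordance [14], and a rank-one reduction familiar from structured singular values [15].

Section 2 contains estimates for the smoothing function, and Section 3 recalls the method. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 summarizes the results.

## 2 Some Preliminaries

The second-order cone is $K^r=\{(x_0,\bar x)\in R\times R^{r-1}:x_0\ge\|\bar x\|\}$. Its Jordan product is $x\circ s=(x^Ts,\ x_0\bar s+s_0\bar x)$, with identity $e=(1,0)$ and determinant $\det x=x_0^2-\|\bar x\|^2$. We write $L_x$ for the matrix of $s\mapsto x\circ s$. On a product of cones, Jordan products, inverses and square roots are taken factor by factor. The letters $C$ and $c$ denote positive constants whose values may change.

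From now on $K=K_1\times\cdots\times K_m$, where a block $K_i$ may be one second-order cone or a product of several. Vectors are partitioned accordingly.

**Definition 1** *([5]) The matrix $F'=[F'_x\ F'_s\ F'_p]$ has the Cartesian mixed $P_0$-property if $F'_p$ has rank $l$ and the following holds. Whenever $F'(\xi,\xi',\pi)=0$ and $(\xi,\xi')\ne0$, some block $i$ satisfies $(\xi_i,\xi_i')\neq0$ and $\langle\xi_i,\xi'_i\rangle\ge0$.*

In [1] every block is a single cone. Merging blocks strengthens the property. We call the problem *monotone* if the property holds everywhere with all cones in one block, so that $m=1$. This covers $F=f(x)-s$ with $f$ monotone.

Put $h(\nu,v)=\sqrt{v^2+\nu^2e}$. The smoothing function of [1, 3] is

$$\phi(\mu,x,s)=(1+\mu)(x+s)-h\big(2\mu,(1-\mu)(x-s)\big).$$

The definition printed in [1] has $\mu^2e$ under the root, while its Jacobian formulas use $4\mu^2e$. The choice affects only constants below.

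For $\nu>0$ let $W=h'_v(\nu,v)$ and

$$E(d)=\|d\|^2-\|Wd\|^2 .$$

The next lemma bounds the linearization error of $h$ in terms of $E(d)$, which can be much smaller than $\|d\|^2$.

**Lemma 2** *(i) $W$ is symmetric and block diagonal, and $\|W\|\le1$. The first derivatives of $h$ are bounded by $C$, and the second derivatives by $C/\nu$.*

*(ii) If $E(d)\le\nu^2/72$, then*

$$\|h(\nu,v+d)-h(\nu,v)-Wd\|\le 3E(d)/\nu .$$

**Proof.** Let $\Gamma(X)$ be the sum of $-\ln\det$ over all cones, so that $\nabla\Gamma(X)=-2X^{-1}$. Put $X=(h+v)/2\in\operatorname{int}K$ and $\chi=\nu^2/8$. The spectral factorization of $v$ gives

$$X+\chi\nabla\Gamma(X)=v. \tag{3}$$

(i) With $H=\chi\nabla^2\Gamma(X)\succ0$, we get $W=2(I+H)^{-1}-I$, which has the stated properties. The derivative $h'_\nu=\nu h^{-1}$ is also bounded. For the second derivatives, differentiate $h\circ h=v^2+\nu^2e$ twice and use $L_h\succeq\nu I$.

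(ii) Write $|u|=\langle u,\nabla^2\Gamma(X)u\rangle^{1/2}$. The barrier $\Gamma$ is self-concordant [14], so $\Gamma'''[u_1,u_2,u_3]$ is at most $2|u_1||u_2||u_3|$ in absolute value.

Assume $d\ne0$. Let $X(t)$ correspond to $v+td$, and put $g(t)=|X'(t)|$. Differentiating (3) gives

$$(I+H)X'=d,\qquad (I+H)X''=-\chi\Gamma'''[X',X',\cdot].$$

The inner product of the second equation with $X''$ yields

$$\|X''\|^2+\chi|X''|^2\le2\chi g^2|X''|.$$

Hence $|X''|\le2g^2$ and $\|X''\|\le\sqrt\chi\,g^2$. It follows that $(g^2)'\le2g^3+2g|X''|\le6g^3$, that is, $g'\le3g^2$.

At $t=0$ we have $Wd=2X'-d$, and so

$$E(d)=4\langle X',d-X'\rangle=4\chi g(0)^2 .$$

The hypothesis therefore says $g(0)\le1/6$, which implies $g\le2g(0)$ on $[0,1]$. Since $h=2X-v$, the remainder is at most $4\sqrt\chi\,g(0)^2=\sqrt8\,E(d)/\nu$. □

The examples need an estimate at points away from the kinks of $\phi(0,\cdot,\cdot)$.

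**Lemma 3** *Fix $L\ge1$. Suppose that $0<a\le1$, $0<\mu\le\min\{a^2,1/2\}$, $\|x\|,\|s\|\le La$ and $x-s-(a/L)e\in K$. Then $\psi=\phi-2s$ satisfies*

$$\big\|\partial_\mu^i\,\partial_{(x,s)}^j\psi\big\|\le C\mu^{1-i}a^{1-j}\qquad(i+j\le2),$$

*where $C$ depends only on $L$ and $K$. The same holds with $x$ and $s$ interchanged.*

**Proof.** With $U(t,v)=4\big(\sqrt{v^2+4t^2e}+v\big)^{-1}$ we have

$$\psi=2\mu x-\frac{\mu^2}{a}\,U\Big(\frac\mu a,\frac{(1-\mu)(x-s)}a\Big).$$

The arguments of $U$ stay in a compact subset of $R\times\operatorname{int}K$, where $U$ is smooth. Both terms are bounded by $C\mu a$. A derivative in $(x,s)$ multiplies this bound by at most $C/a$, and a derivative in $\mu$ by at most $C/\mu$. The last claim follows from the symmetry of $\phi$. □

## 3 Inexact Smoothing Method

Write $\zeta=(x,s,p)$ and $z=(\mu,\zeta)$, and define

$$\Phi(z)=\begin{pmatrix}\phi(\mu,x,s)\\F(\zeta)\end{pmatrix},\quad G(z)=\begin{pmatrix}e^\mu-1\\ \Phi(z)\end{pmatrix},\quad \Psi=\|G\|^2,\quad J=\Phi'_\zeta .$$

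The first two assumptions below come from [1]. The third replaces nonsingularity.

**Assumption 4** *$F'$ is locally Lipschitz and has the Cartesian mixed $P_0$-property at every point.*

**Assumption 5** *For $0<\underline\mu\le\overline\mu$ and $t>0$, the set $\{z:\underline\mu\le\mu\le\overline\mu,\ \|\Phi(z)\|\le t\}$ is bounded.*

**Assumption 6** *$G$ has a zero $z^*=(0,\zeta^*)$ at which (2) holds for $\mu\ge0$.*

**Lemma 7** *([1, Lemmas 6 and 13]; see also [16])*

*(i) $G$ is locally Lipschitz, and it is continuously differentiable for $\mu>0$. If $F'$ is locally Lipschitz, then $G$ is strongly semismooth. In particular, for a zero $z^*$ and nearby points $z$ with $\mu>0$,*

$$\|\Phi(z)-\Phi'(z)(z-z^*)\|\le C\|z-z^*\|^2. \tag{4}$$

*(ii) Under Assumption 4, $G'(z)$ and $J(z)$ are nonsingular for $\mu>0$.*

*(iii) Assumption 5 holds if $F=f(x)-s$ with $f$ monotone.*

**Algorithm 8**

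**Step 0** *Take $q\ge1$, $\delta,\sigma,\gamma\in(0,1)$, $\mu_0>0$ and $\eta\ge0$ with $\tau:=2\gamma\mu_0+\eta<1/2$. Put $\bar\sigma=\sigma(1-2\tau)$. Take any $z_0=(\mu_0,\zeta_0)$ and set $k=0$.*

**Step 1** *Put $\Delta\mu_k=e^{-\mu_k}-1+\gamma\mu_0\min\{1,\Psi(z_k)\}$. Choose $\Delta\zeta_k$ so that $r_k=\Phi(z_k)+\Phi'(z_k)\Delta z_k$ satisfies*

$$\|r_k\|\le\eta\min\{1,\|G(z_k)\|^q\}. \tag{5}$$

**Step 2** *Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with*

$$\Psi(z_k+\lambda\Delta z_k)\le(1-\bar\sigma\lambda)\Psi(z_k). \tag{6}$$

**Step 3** *Put $z_{k+1}=z_k+\lambda_k\Delta z_k$, increase $k$ by one, and return to Step 1.*

A *run* is any sequence obeying these rules. For $q=2$ this is Algorithm 7 of [1] with $\eta_k\equiv\eta$. In that case, under Assumptions 4 and 5, a run converges quadratically to any accumulation point $z^*$ at which all elements of $\partial G(z^*)$ are nonsingular [1, Theorem 15].

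The next lemma repeats the global argument of [1] for general $q$. Put $\varepsilon_k=\|G(z_k)\|$ and

$$R_k(\lambda)=\|G(z_k+\lambda\Delta z_k)-G(z_k)-\lambda G'(z_k)\Delta z_k\|.$$

**Lemma 9** *Under Assumptions 4 and 5, Algorithm 8 is well defined, and every run has the following properties.*

*(i) $\mu_k\ge\gamma\mu_0\min\{1,\varepsilon_k^2\}>0$, $|\Delta\mu_k|\le\mu_k$, and for $0\le\lambda\le1$*

$$0<\mu_k+\lambda\Delta\mu_k\le(1-\lambda)\mu_k+\lambda\big(\mu_k^2/2+\gamma\mu_0\varepsilon_k^2\big). \tag{7}$$

*(ii) $\|G(z_k)+G'(z_k)\Delta z_k\|\le\tau\varepsilon_k$. Moreover, (6) holds if $\lambda\le\min\{1,4(1-\bar\sigma)\}$ and $R_k(\lambda)\le(1/2-\tau)\lambda\varepsilon_k$.*

*(iii) $\varepsilon_k$ decreases to zero.*

**Proof.** Part (i) follows by induction from $-\mu\le e^{-\mu}-1\le-\mu+\mu^2/2$ and the decrease of $\Psi$.

For (ii), the first component of $G+G'\Delta z_k$ is $e^{\mu_k}\gamma\mu_0\min\{1,\varepsilon_k^2\}$. This is at most $2\gamma\mu_0\varepsilon_k$, because $e^{\mu_k}\le1+\varepsilon_k$. Also $\|r_k\|\le\eta\varepsilon_k$, which proves the first claim. The conditions on $\lambda$ then give $\|G(z_k+\lambda\Delta z_k)\|\le(1-\lambda/2)\varepsilon_k$, and this implies (6). Together with Lemma 7(ii), this shows that both steps can be carried out.

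If $\varepsilon_k$ had a positive limit, then (i) and Assumption 5 would confine the run to a compact subset of $\{\mu>0\}$. The directions would be bounded, and $R_k(\lambda)=o(\lambda)$ uniformly in $k$. By (ii) the step lengths would be bounded away from zero, and (6) would force $\varepsilon_k\to0$, a contradiction. □

## 4 Convergence Analysis

We first show that the inverse Jacobian loses at most one factor $\mu$ per block. Here $W$ and $E$ are taken at the point $(2\mu,(1-\mu)(x-s))$.

**Lemma 10** *Let Assumption 4 hold, let $0<\mu\le1/2$, and let $\zeta$ range over a compact set. Then every $d=(\xi,\xi',\pi)$ satisfies*

$$\|d\|\le C\mu^{-m}\|Jd\|,\qquad E(\xi-\xi')\le C\mu^{1-2m}\|Jd\|^2 .$$

**Proof.** Put $b=\|Jd\|$, $u=\xi+\xi'$ and $v=\xi-\xi'$, so that $4\langle\xi_i,\xi_i'\rangle=\|u_i\|^2-\|v_i\|^2$.

By Definition 1, a kernel vector of $F'$ with $u=0$ is zero. Thus $[F'_x-F'_s\ \ F'_p]$ is nonsingular, uniformly on the compact set. Solving the rows of $F'$ for $(v,\pi)$ gives

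$$v=Tu+O(b),\qquad\|\pi\|\le C(\|u\|+b),$$

where the matrix $T=T(\zeta)$ is bounded. Definition 1 also says that for each $y\neq0$ some block has $(y_i,(Ty)_i)\ne0$ and $\|(Ty)_i\|\le\|y_i\|$.

Consequently $I-TS$ is nonsingular for every block diagonal $S$ with $\|S\|<1$. Indeed, if $w=TSw\neq0$, then $y=Sw$ is nonzero and violates the property just stated.

The rows of $\phi'$ give $u=\rho Wv+O(b)$, where $\rho=(1-\mu)/(1+\mu)\le1-\mu$. Write

$$v_i=t_ig_i,\qquad \rho W_iv_i=\rho_it_ig_i',$$

with unit vectors $g_i,g'_i$ and scalars $t_i\ge0$, $\rho_i\in[0,\rho]$. With $N_{ij}=g_i^TT_{ij}g'_j$, the relation $v=\rho TWv+O(b)$ implies

$$\big(I-N\operatorname{diag}(\rho_1,\dots,\rho_m)\big)t=O(b). \tag{8}$$

Let $P(\beta)=\det(I-N\operatorname{diag}\beta)$ for $\beta\in R^m$. This equals $\det(I-TS)$ with $S_i=\beta_ig'_ig_i^T$, so $P$ has no zero in $(-1,1)^m$. As $P(0)=1$, it is nonnegative at all vertices of $[0,1]^m$. Since $P$ is affine in each variable, interpolation from these vertices gives

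$$P(\rho_1,\dots,\rho_m)\ge\prod_j(1-\rho_j).$$

Cramer's rule applied to (8) now yields

$$t_i\le\frac{Cb\,\mu^{1-m}}{1-\rho_i}\le Cb\,\mu^{-m}.$$

This bounds $v$, and then $u$ and $\pi$. Finally,

$$E(v)\le\sum_i(1-\rho_i^2)t_i^2\le\sum_i\frac{Cb^2\mu^{2-2m}}{1-\rho_i}\le Cb^2\mu^{1-2m}.\qquad□$$

**Theorem 11** *Let Assumptions 4 and 5 hold.*

*(i) Every bounded run of Algorithm 8 satisfies $\|G(z_k)\|=O(k^{-1/(4m-1)})$.*

*(ii) If Assumption 6 also holds, then every run converges to $z^*$, and*

$$\|z_k-z^*\|=O(k^{-1/\alpha}),\qquad\alpha=4m+1-2\min\{q,2\}.$$

*For monotone problems one may take $m=1$, whatever the number of cones.*

**Proof.** The proof has three steps.

*(a) Convergence in case (ii).* By Lemma 7(ii) and Assumption 5, $\Phi(\mu_k,\cdot)$ is a proper local diffeomorphism of $R^{2n+l}$. By Hadamard's theorem it is a diffeomorphism. Hence the set

$$\{\zeta:\|\Phi(\mu_k,\zeta)\|\le t_k\},\qquad t_k=\max\{\|\Phi(z_k)\|,\|\Phi(\mu_k,\zeta^*)\|\},$$

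is connected. It contains $\zeta_k$ and $\zeta^*$. Since $\mu_k,t_k\to0$, inequality (2) shows that it misses any fixed small sphere about $\zeta^*$ once $k$ is large. So $z_k\to z^*$, and eventually $\|z_k-z^*\|\le C\varepsilon_k$.

*(b) Size of the direction.* Take $k$ large and drop the index. Lemma 9 gives $c\varepsilon^2\le\mu\le\varepsilon$.

In case (i) put $\bar q=1$ and $d=\Delta\zeta$. Then $Jd=r-\Phi-\Phi'_\mu\Delta\mu=O(\varepsilon)$.

In case (ii) put $\bar q=\min\{q,2\}$ and $d=\zeta+\Delta\zeta-\zeta^*$. By (2) and (4),

$$Jd=r-\Phi'_\mu\,(\mu+\Delta\mu)-\big[\Phi(z)-\Phi'(z)(z-z^*)\big]=O(\varepsilon^q+\mu+\varepsilon^2).$$

In both cases $\|Jd\|^2\le C\mu^{\bar q}$ and $\|d-\Delta\zeta\|^2\le C\mu$. Let $\Lambda=\mu^{\bar q-2m}\ge1$. Since $E$ is a quadratic form with $0\le E\le\|\cdot\|^2$, Lemma 10 gives

$$\|\Delta\zeta\|^2\le C\Lambda,\qquad E(\Delta x-\Delta s)\le C\mu\Lambda. \tag{9}$$

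*(c) Step length.* Suppose that $\lambda^2\Lambda\le c_1\mu$ for a small constant $c_1$. Then $\lambda\le1/2$ and $\lambda\|\Delta\zeta\|\le1$. The components $e^\mu-1$ and $F$ contribute at most $C\lambda^2\Lambda$ to $R(\lambda)$.

For $\phi$, first move $\zeta$ with $\mu$ fixed. By (9), Lemma 2(ii) applies and bounds the remainder by $C\lambda^2\Lambda$. Then move $\mu$. It stays in $[\mu/2,3\mu/2]$, so by Lemma 2(i) the additional remainder is at most

$$\lambda|\Delta\mu|\cdot\frac C\mu\cdot\lambda\big(|\Delta\mu|+\|\Delta\zeta\|\big)\le C\lambda^2\Lambda .$$

Thus $R(\lambda)\le C\lambda^2\Lambda$.

If $c_2$ is small, every $\lambda\le c_2\varepsilon/\Lambda$ satisfies $\lambda^2\Lambda\le c_2^2\varepsilon^2\le c_1\mu$, and it satisfies (6) by Lemma 9(ii). With $\alpha=4m+1-2\bar q$, we conclude that

$$\lambda_k\ge\delta c_2\,\varepsilon_k\,\mu_k^{2m-\bar q}\ge c\,\varepsilon_k^{\alpha}.$$

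Now (6) gives $\varepsilon_{k+1}^{-\alpha}\ge\varepsilon_k^{-\alpha}(1-c\varepsilon_k^\alpha)^{-\alpha/2}\ge\varepsilon_k^{-\alpha}+c\alpha/2$. Summing over $k$ proves both claims. □

## 5 Sharpness of the Rates

Let $K_1=K^3$ and $K_2=\cdots=K_m=K^2$. Write $x_1=(x_{10},y_1,w)$ and $x_i=(x_{i0},y_i)$ for $i\ge2$. Put $y_0=0$, and let $[i=m]$ be $1$ if $i=m$ and $0$ otherwise. Define

$$A_i=x_{i0}+w^2+[i=m]\,y_m^2,\qquad Y_i=-y_{i-1}+[i=m]\,y_m^3,$$

$$f_1(x)=(A_1,Y_1,w^3),\qquad f_i(x)=(A_i,Y_i)\ \ (i\ge2),\qquad F=f(x)-s. \tag{10}$$

The chain $y_1,\dots,y_m$ will amplify a Newton residual by about $\mu^{-m}$, which forces very short steps. The variable $w$ will keep $\mu$ of order $\|G\|^2$.

**Lemma 12** *Problem (10) has the unique solution $x=s=0$ and satisfies Assumptions 4, 5 and 6.*

**Proof.** Each $f_i$ is the sum of a function $\hat f_i(x_i)$ and a function of the earlier blocks. The quadratic form of $\hat f_i'$ is

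$$\xi_0^2+2\xi_0(\beta_1+\beta_2)+3\beta_1^2+3\beta_2^2\ge0,$$

where $\beta_1=[i=1]\,w\xi_w$ and $\beta_2=[i=m]\,y_m\xi_y$. So $\hat f_i$ is monotone. Definition 1 therefore holds with $i$ the first nonzero block of $\xi$. Assumption 5 follows by applying Lemma 7(iii) to the blocks in order.

If $x\in K$ and $x_1,\dots,x_{i-1}$ vanish, then $\langle x_i,f_i(x)\rangle\ge x_{i0}^2$. By induction, zero is the only solution. The same argument applies to the linear part of $f$.

For that linear problem, $\Phi(0,\cdot)$ is continuous, positively homogeneous and nonzero away from the origin. Its norm is thus at least $c\|\zeta\|$. Restoring the nonlinear terms and $\mu$ changes it by $O(\|\zeta\|^2+\mu)$. Since $\mu\le\|G(z)\|$, inequality (2) follows. □

**Theorem 13** *Let $m\ge1$, $q\in[1,2]$, $\delta,\sigma,\gamma\in(0,1)$ and $\eta\in(0,1/2)$. Put $\alpha=4m+1-2q$. For every sufficiently small $\mu_0$, Algorithm 8 has a run on problem (10) with*

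$$\|z_k-z^*\|\ge c\,k^{-1/\alpha}\qquad(k\ge1).$$

*The run with exact directions from the same starting point converges quadratically.*

**Proof.** Let $\sigma_0=\sigma(1-2\eta)$, and fix $\omega$ with

$$\max\{1/2,\ \delta(1-\sigma_0/2)\}<\omega<1-\sigma_0/2. \tag{11}$$

Put $\kappa=\omega-1/2$. We choose $\theta>0$ small, and then $\mu_0$ so small that $a_0=\sqrt{\mu_0}/\theta$ is small. The constants in (a)–(d) do not depend on $\theta$, $\mu_0$ or $k$. The proof has six steps.

*(a) Construction.* All iterates and directions lie in the subspace

$$\mathcal L=\{(x,s):\ s_1=0,\ \ s_i=(0,-y_{i-1})\text{ for }i\ge2\}.$$

On $\mathcal L$ the only nonzero components of $F$ are $A=(A_1,\dots,A_m)$, $w^3$ and $y_m^3$. We call a point of $\mathcal L$ *axial* if $w=y_1=\dots=y_m=0$. At every iterate we shall maintain

$$A_i=A_1\ \ (i<m),\qquad 0<A_1\le A_m,\qquad Z:=\frac{A_m-A_1}{A_1}+\frac{\mu}{\theta^2A_1^2}\le1. \tag{12}$$

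We start at the axial point with all $A_i=a_0$, where $Z=1$.

The run consists of rounds. Let $a$ be the value of $A_1$ at the start of a round. Then $a\le\|G(z_0)\|\le Ca_0$. Let $\lambda_w$ and $\lambda_y$ be the largest powers of $\delta$ not exceeding $\theta^2a$ and $\theta^2a^\alpha$, respectively. A round consists of one *$w$-pair* of steps, followed by

$$N=\lfloor\kappa\lambda_w/(4C_1\lambda_y)\rfloor$$

*$y$-pairs*. The constant $C_1\ge1$ is fixed in (d). We verify by induction on the steps that they obey Algorithm 8, preserve (12), and keep $A_1\in[a/2,2a]$.

Every pair begins at an axial point. For a $w$-pair put $\lambda=\lambda_w$ and $g=(1,\dots,1)\in R^m$. For a $y$-pair put $\lambda=\lambda_y$ and $g=(0,\dots,0,1)$. Using the value of $A$ at the axial point, define $D>0$ by

$$\lambda D^2=\omega\|A\|^2/\langle A,g\rangle .$$

By (12) and $\lambda\le\theta^2a$,

$$ca\le\lambda D^2\le Ca,\qquad D\ge c/\theta\ge1,\qquad\lambda D\le C\theta a,\qquad\mu\le4\theta^2a^2. \tag{13}$$

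Moreover, $D\le C/\theta$ for a $w$-pair, and $D\le Ca^{q-2m}/\theta$ for a $y$-pair.

At the axial point, the derivatives of $\phi_i$ in $x_i$ and $s_i$ are multiples $b_iI$ and $b_i'I$ of the identity. Lemma 3 gives $|b_i|+|b_i'-2|\le C\mu$. We define $d\in\mathcal L$ by listing its nonzero $x$-coordinates:

- for a $w$-pair, $d_w=D$;
- for a $y$-pair, $d_{y_m}=D$ and $d_{y_{i-1}}=(b_i/b'_i)\,d_{y_i}$ for $i=m,\dots,2$.

Then $\|d\|\le CD$, and the $s$-part of $d$ is at most $C\mu D$. For a $w$-pair, $\|\phi'_\zeta d\|\le C\mu D$. For a $y$-pair, the blocks $i\ge2$ of $\phi'_\zeta d$ vanish, so $\|\phi'_\zeta d\|\le C\mu^mD$. In both cases, at the axial point,

$$\|\phi'_\zeta d\|\le C\theta a^q. \tag{14}$$

The two steps use the directions $\Delta\zeta=d+u$ and $\Delta\zeta=-d+u$, with the same $d$. In each step, $u$ involves only the coordinates $x_{i0}$ and is chosen so that $A+A'\Delta\zeta=0$. By (13), $\|u\|\le Ca$. Since $A$ is quadratic,

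$$A(\zeta+t\Delta\zeta)=(1-t)A+t^2D^2g. \tag{15}$$

We show in (c) that both steps have length $\lambda$, so that the pair ends at an axial point. The first step changes $A$ by $O(\lambda a)$. Hence, at both steps,

$$\lambda D^2\langle A,g\rangle/\|A\|^2=\omega+O(a). \tag{16}$$

At both iterates $x_{i0}\ge a/3$, and all other coordinates of $\zeta$ are $O(\theta a)$. So there are constants $c_0$ and $L$ such that Lemma 3 applies at $z+t\Delta z$ for $0\le t\le c_0a/D$. By (13), this range includes $t=\lambda$.

*(b) The directions satisfy (5).* The $A$-components of $r$ vanish. The components belonging to $w^3$ and $y_m^3$ are at most $C(\lambda D)^2D\le C\theta a^2$.

By Lemma 3, each of $\phi$, $\phi'_\mu\Delta\mu$ and $\phi'_\zeta u$ is $O(\mu a)$. Here we use that $\|s\|\le C\mu\lambda D$ and that $u$ has no $s$-part.

In the first step, the remaining term $\phi'_\zeta d$ is bounded by (14). In the second step, by Lemma 3, it differs from its previous value by at most

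$$C\Big(\lambda\mu+\frac\mu a\lambda D\Big)D\le C\mu .$$

Thus $\|r\|\le C\theta a^q$. Since $a/2\le\|G\|\le1$, condition (5) holds when $\theta$ is small.

*(c) The line search returns $\lambda$.* Put $\Psi(t)=\Psi(z+t\Delta z)$. Let $B(t)$ collect the components of $G(z+t\Delta z)$ other than $A$. Then $\|B(0)\|\le Ca^2$, and $\|B'(0)\|\le Ca$ by Lemma 9(ii). For $t\le c_0a/D$, Lemma 3 gives $\|B''(t)\|\le CD^2$. Since $a\le C\lambda D^2$, we obtain

$$\|B(t)-B(0)\|\le Ct^2D^2\qquad(\lambda\le t\le c_0a/D). \tag{17}$$

At $t=\lambda$ this gives $\|B(\lambda)\|^2\le\|B(0)\|^2+C\lambda a^3$. With (15) and (16), it follows that

$$\Psi(\lambda)-\Psi(0)\le\big[2(\omega-1)+Ca\big]\lambda\Psi(0). \tag{18}$$

On the other hand, for every $t\in[\lambda,1]$,

$$\|B(t)\|^2\ge\|B(0)\|^2-Ca^2t^2D^2 .$$

This follows from (17) if $t\le c_0a/D$, and from $\|B(0)\|^2\le Ca^4$ otherwise. Using (15), (16) and the convexity of the squared norm, we get for $t\ge\lambda/\delta$

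$$\begin{aligned}\Psi(t)-\Psi(0)&\ge-2t\|A\|^2+2t^2D^2\langle A,g\rangle-Ca^2t^2D^2\\&\ge2\big[(t/\lambda)(\omega-Ca)-1\big]t\|A\|^2\\&\ge\big[2(\omega/\delta-1)-Ca\big]t\|A\|^2 .\end{aligned} \tag{19}$$

By (11), $2(\omega-1)<-\sigma_0<2(\omega/\delta-1)$. Also $\|A\|^2\le\Psi(0)$, and $\bar\sigma\to\sigma_0$ as $\mu_0\to0$. So, for small $\mu_0$, (18) shows that $\lambda$ satisfies (6), and (19) shows that no larger trial step does.

*(d) Preservation of (12).* The step lengths in a round sum to at most $3\lambda_w\le3\theta^2a$. By (15), $A_1$ therefore stays in $[a/2,2a]$, and the first two conditions in (12) persist.

Consider a step of a $w$-pair, and mark new values by $+$. Since $\|A\|^2/\langle A,g\rangle\ge A_1$, relations (15) and (16) give

$$A_1^+/A_1\ge1-(1-\omega+Ca)\lambda\ge1-(1-\kappa)\lambda/2 .$$

Hence this ratio and its square are both at least $1-(1-\kappa)\lambda$. We also have $A_m^+-A_1^+=(1-\lambda)(A_m-A_1)$. By (7) and $\mu_0=\theta^2a_0^2$,

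$$\mu^+\le(1-\lambda)\mu+C\lambda a_0^2\theta^2a^2 .$$

Since $1-\lambda\le(1-\kappa\lambda)(1-(1-\kappa)\lambda)$, we conclude that

$$Z^+\le(1-\kappa\lambda_w)Z+Ca_0^2\lambda_w\le1-\kappa\lambda_w/2 .$$

A step of a $y$-pair changes $A$ by $O(\lambda_ya)$ and $\mu$ by at most $\lambda_y\mu$. As long as $Z\le1$, this gives $Z^+\le Z+C_1\lambda_y$, which defines $C_1$. The $2N$ such steps add at most $\kappa\lambda_w/2$ in total. Thus $Z\le1$ throughout the round, and the induction is complete.

*(e) The rate.* By (15), a round ends with $A_1\ge(1-3\lambda_w)a$. From one round to the next, $a^{-\alpha}$ therefore increases by at most

$$C\lambda_wa^{-\alpha}\le C\lambda_w/\lambda_y\le C(N+1).$$

The round has $2(N+1)$ steps. So the round containing iterate $k$ has $a^{-\alpha}\le a_0^{-\alpha}+Ck$. The lower bound follows from $\|z_k\|\ge x_{10}\ge a/3$.

*(f) Exact directions.* The map $G$ is equivariant under changing the sign of all coordinates of $x$ and $s$ except the $x_{i0}$ and $s_{i0}$. The exact direction is unique, so these other coordinates remain zero. The exact run is thus a run for the problem $f(x)=x$ on $R^m_+$, and it converges to zero by Theorem 11. Every generalized Jacobian of that problem at zero is block triangular, with diagonal blocks $1$ and

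$$\begin{pmatrix}1-\beta&1+\beta\\1&-1\end{pmatrix},\qquad|\beta|\le1 .$$

These blocks are nonsingular, so [1, Theorem 15] gives quadratic convergence. □

We next show that the rate $1/k$ for monotone problems is attained with linear data. Consider the LCP with $K=R^4_+$ and $F=Mx-s$, where

$$M=\begin{pmatrix}1&0&2&1\\2&1&0&1\\0&2&1&1\\1&1&1&1\end{pmatrix}. \tag{20}$$

Circulants like the leading $3\times3$ block are a known source of cycling in pivoting and Newton-min methods [17, 18]. Since $x^TMx=(\sum x_i)^2$, the problem is monotone and zero is its only solution. Assumptions 4–6 hold, the last by homogeneity as in Lemma 12.

**Theorem 14** *Let $q\in[2,3)$, $\delta,\sigma,\gamma\in(0,1)$ and $\eta\in(0,1/2)$. For every sufficiently small $\mu_0$, Algorithm 8 has a run on problem (20) with $\|z_k-z^*\|\ge c\,k^{-1/(3-q)}$ for $k\ge1$.*

**Proof.** Let $e_1,\dots,e_4$ be the unit vectors, and put $d_j=e_4-e_j$ with $j\in\{1,2,3\}$ read cyclically. We use points with $x=ad_j+bd_{j+1}$, $a\ge0$ and $s=Mx$. In the coordinate order $(j,j+1,j+2,4)$,

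$$x=(-a,-b,0,a+b),\qquad s=(b,-a,a-b,0).$$

For $|b|<a$ we have $\min(x,s)=(-a,-a,0,0)$. For all $b$ we have

$$\|\min(x,s)\|^2\ge a^2+b^2. \tag{21}$$

Choose $\theta$ small, and then $\mu_0$ so that $a_0=2\sqrt{\mu_0}/\theta$ is small. Start at $x=a_0d_1$. Every iterate will satisfy $|b|\le\sqrt\delta\,a$ and $\mu\le\theta^2a^2$. Lemma 3 then applies to each coordinate of $\phi-2\min(x,s)$, and

$$\Psi=8a^2+O(a^4). \tag{22}$$

Every direction will have $\Delta a=-a$ and $|\Delta b|\le Ca^{q-2}$. The linearization of $\min(x,s)$ then vanishes at the full step. Lemma 3 gives $\|r\|\le C\mu(a+|\Delta b|)\le C\theta^2a^q$, so (5) holds.

A round starts with $a=\bar a\le a_0$, $b=0$ and $\mu\le\theta^2\bar a^2/4$. Let $\lambda$ be the largest power of $\delta$ not exceeding $\bar a^{3-q}$. The round consists of $\lfloor1/(2\lambda)\rfloor$ short steps and one full step.

*Short steps.* Put $b^+=\pm\sqrt\delta(1-\lambda)a$, with the sign chosen so that $bb^+\le0$. Let $\Delta b=(b^+-b)/\lambda$. With steps of length $\lambda$ we keep $a\ge\bar a/2$, and (7) keeps $\mu\le\theta^2\bar a^2/4\le\theta^2a^2$. The length $\lambda$ satisfies (6), by (22) and $\lambda\ge\delta a$.

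For a trial length $t\in[\lambda/\delta,1]$, we have $|b+t\Delta b|\ge(t/\lambda)|b^+|$. By (21), the trial point satisfies

$$\|\min(x,s)\|^2/a^2\ge(1-t)^2+(t/\lambda)^2\delta(1-\lambda)^2\ge2+c .$$

The last inequality holds for small $\lambda$, as one sees by treating $t\le\sqrt\lambda$ and $t>\sqrt\lambda$ separately. The trial points are bounded, so $\phi=2\min(x,s)+O(a^2)$ there. By (22), $\Psi$ increases at all of them. Hence the line search returns $\lambda$.

*Full step.* Put $\rho=(1-\sigma)/2$ and $\Delta b=\rho a-b$. The full step leads to $x=\rho a\,d_{j+1}$. By (7), the new smoothing parameter is at most $Ca_0^2\theta^2a^2\le\theta^2(\rho a)^2/4$. The step is accepted, by (22) and $\rho^2<1-\sigma$. A new round begins with $j+1$ in place of $j$.

Each round has at least $c\,\bar a^{\,q-3}$ steps, and $a\ge\rho\bar a/4$ throughout the following round. This proves the bound. □

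The same run shows that, for $q=2$, $\eta>0$ and small $\mu_0$, the statement about accumulation points in [1, Theorem 14] cannot be strengthened to convergence of the iterates.

**Corollary 15** *There is a monotone LCP in six variables with a nonempty bounded solution set and the following property. For $q=2$ and parameters as in Theorem 14, Algorithm 8 has a bounded run that does not converge.*

**Proof.** Append the equations $s_5=x_6$ and $s_6=1-x_5$ to (20). The problem remains monotone. Its solutions have $x_5\in[0,1]$ and all other $x_i=0$.

Use the run of Theorem 14 with $x_6=s_5=0$ and $s_6=1-x_5$. Switch $x_5$ between $1/3$ and $2/3$ at every full step, and keep it fixed otherwise. By Lemma 3 with scale $1$, the new coordinates add $O(\mu)=O(\theta^2a^2)$ to $r$ and $O(a^4)$ to $\Psi$. All estimates above therefore remain valid. □

## 6 Conclusion

We have studied the method of [1] with nonsingularity replaced by the error bound (2) and its other hypotheses unchanged. The results are as follows.

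- For the tolerance $\eta\|G\|^q$ with $1\le q\le2$, every run converges at the rate $O(k^{-1/(4m+1-2q)})$. For the rule of [1] this is $O(k^{-1/(4m-3)})$.
- For $\eta>0$ and small $\mu_0$, this exponent is attained for every $m$ by a cubic problem with a unique solution.
- For monotone problems and $q=2$, the rate is $O(1/k)$ for any number of cones, and a four-variable LCP attains it under the same conditions on $\eta$ and $\mu_0$.

The lower bounds use the freedom in the residual. For $q>2$, and in particular for exact directions, Theorem 11 still applies, but we have not determined the best exponent.
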